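\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title[Window estimators for stochastic wave equation]
{A short proof of asymptotic normality of window estimators for stochastic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Jan\'ak showed that the two parameters of a damped stochastic wave equation have strongly consistent and asymptotically normal estimators based on one--dimensional projections of the solution. An elementary proof is given, under the same assumptions and with the same explicit variances. The solution is restarted from equilibrium at about $T^{1/4}$ instants of the interval $[0,T]$, which reduces the problem to Lyapunov's theorem for independent summands.
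\end{abstract}

\maketitle

\section{Introduction}
Minimum contrast estimators for linear stochastic evolution equations are obtained by matching a time average of a quadratic function of the solution with its stationary mean. They go back to Koski and Loges \cite{koskiloges}; see \cite{maslowskipospisil} for fractional noise. Jan\'ak \cite{janak1, janak2} constructed such estimators of the parameters $a, b > 0$ in the equation
\begin{equation} \label{wave}
\frac{\partial^2 u}{\partial t^2} = b \Delta u - 2a \frac{\partial u}{\partial t} + \eta \quad \text{in } \mathbb R_+ \times D, \qquad u = 0 \quad \text{on } \mathbb R_+ \times \partial D,
\end{equation}
where $D \subset \mathbb R^d$ is a smooth bounded domain and the Gaussian noise $\eta$ is white in time. In \cite{janak2}, only the inner products of the solution with fixed vectors, the ``observation windows'', are recorded on $[0,T]$. The main result there (Theorems 4.6, 4.10 and 4.11) is the asymptotic normality of three estimators as $T \to \infty$, with explicit variances.

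The proof in \cite{janak2} solves two operator Lyapunov equations by explicit double series. It then uses It\^o's formula for finite--dimensional projections, an ergodic theorem from \cite{maslowskipospisil} and the martingale central limit theorem. The closest alternative is the method of K\v r\'\i\v z and Maslowski \cite{krizmaslowski}, developed for equations with one multiplicative drift parameter. They represent the time average in the second Wiener chaos, show that its normalized third and fourth cumulants tend to zero, and apply the fourth moment theorem. This also gives rates of convergence and covers fractional noise, neither of which is considered here. One could also quote a central limit theorem for quadratic functionals of stationary Gaussian processes (see the survey \cite{ginovyantaqqu}), which moves the work into that theorem.

Our aim is a complete proof that uses no limit theorem for dependent variables. Cut $[0,T]$ into $N$ equal blocks. At the start of each block, replace the state by an independent sample from the invariant measure, and keep the noise. The blocks become independent and identically distributed. By exponential stability, the observed integral changes only by $O(N)$ in $L^1(\Omega)$. Each block is a Gaussian quadratic form, so its kurtosis is at most $15$ and the Lyapunov ratio is at most $15/N$. Hence any choice $1 \ll N \ll \sqrt T$ gives asymptotic normality, while $N = 1$ gives strong consistency. The initial condition needs no separate treatment, and no decay of higher cumulants has to be checked. All three variances come from one system of three scalar linear equations.

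The estimators and their limit laws are due to Jan\'ak, and the tools are classical. Blocking goes back to Bernstein \cite{bernstein}, and coupling blocks with independent copies is familiar from the theory of mixing sequences (cf. \cite{berbee}). The kurtosis bound is an elementary case of the equivalence of moments of Gaussian polynomials \cite[Chapter 5]{janson}. For a general central limit theorem for contracting Markov processes, proved by martingale methods, see \cite{komorowskiwalczuk}. The contribution of this note is the short argument obtained by combining the restart with the kurtosis bound. None of the results just mentioned is assumed below.

Section \ref{preliminaries} describes the model and computes its covariances. Section \ref{estimation} contains the two main lemmas and strong consistency. Asymptotic normality is proved in Section \ref{normality}, and Section \ref{example} specializes it to a single mode of \eqref{wave}.

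All Hilbert spaces are real and separable. Inner products and norms of vectors without a subscript are those of the state space $V$.

\section{Preliminaries} \label{preliminaries}
Let $\mathcal A$ generate a strongly continuous semigroup $(S(t), t \geq 0)$ on $V$, and let $B$ be a standard cylindrical Brownian motion on a Hilbert space $U$. We study
\begin{equation} \label{equation}
dX(t) = \mathcal A X(t) \, dt + \Phi \, dB(t), \qquad X(0) = x_0,
\end{equation}
where $x_0$ is independent of $B$ and $\E \|x_0\|^2 < \infty$, under the conditions
\begin{itemize}
\item[(A1)] $\Phi : U \to V$ is a Hilbert--Schmidt operator,
\item[(A2)] $\|S(t)\|_{\mathcal L(V)} \leq K e^{-\rho t}$ for some $K, \rho > 0$ and all $t \geq 0$.
\end{itemize}

We use only the basic properties of the mild solution \cite[Chapters 4 and 5]{dapratozabczyk}. It has continuous paths and satisfies
\begin{equation} \label{flow}
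X(t) = S(t-s) X(s) + \int_s^t S(t-u) \Phi \, dB(u), \qquad 0 \leq s \leq t.
\end{equation}
The integral is independent of $X(s)$ and is centered Gaussian with covariance $\int_0^{t-s} S(u) \Phi \Phi^* S^*(u) \, du$. By (A1) and (A2), the operator
$$
Q_\infty = \int_0^\infty S(u) \Phi \Phi^* S^*(u) \, du
$$
has finite trace, and
\begin{equation} \label{bound}
\sup_{t \geq 0} \E \|X(t)\|^2 \leq m := K^2 \E \|x_0\|^2 + \mathrm{Tr} \, Q_\infty.
\end{equation}

Let $Y$ denote the solution with initial law $N(0, Q_\infty)$. It is a centered Gaussian process. Since $S(t) Q_\infty S^*(t) = \int_t^\infty S(u) \Phi \Phi^* S^*(u) \, du$, formula \eqref{flow} shows that every $Y(t)$ has the law $N(0, Q_\infty)$ and that
\begin{equation} \label{covariance}
\E \ip{Y(s+t)}{y} \ip{Y(s)}{z} = \ip{S(t) Q_\infty z}{y}, \qquad s, t \geq 0, \quad y, z \in V.
\end{equation}

We now pass to the wave equation, in the setting of \cite{janak2}. Let $(e_n)$ be an orthonormal basis of $L^2(D)$, and let the self--adjoint operators $A$ and $Q = \Phi_1 \Phi_1^*$ on $L^2(D)$ satisfy
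\begin{itemize}
\item[(A3)] $A e_n = -\alpha_n e_n$, where $\alpha_n > 0$ and $\alpha_n \to \infty$,
\item[(A4)] $Q e_n = \lambda_n e_n$, where $\lambda_n > 0$ and $\sum_n \lambda_n < \infty$.
\end{itemize}
The space $\Dom((-A)^{1/2})$, normed by $\|(-A)^{1/2} \cdot \|_{L^2(D)}$, has the orthonormal basis $f_n = e_n / \sqrt{\alpha_n}$. For $a, b > 0$ put
$$
U = V = \Dom((-A)^{1/2}) \times L^2(D), \quad
\mathcal A = \begin{pmatrix} 0 & I \\ bA & -2aI \end{pmatrix}, \quad
\Phi = \begin{pmatrix} 0 & 0 \\ 0 & \Phi_1 \end{pmatrix},
$$
with $\Dom(\mathcal A) = \Dom(A) \times \Dom((-A)^{1/2})$. As a bounded perturbation of the undamped wave operator, $\mathcal A$ generates a strongly continuous semigroup. Condition (A1) follows from (A4).

The space $V$ is the orthogonal sum of the planes $V_n$ with orthonormal bases $(f_n, 0)$, $(0, e_n)$. Define $g_n$ by
\begin{equation} \label{ode}
g_n'' + 2a g_n' + b \alpha_n g_n = 0, \qquad g_n(0) = 0, \quad g_n'(0) = 1.
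\end{equation}

\begin{lemma} \label{semigroup lemma}
Condition (A2) holds, and $S(t)$ acts on $V_n$ by the matrix
\begin{equation} \label{semigroup}
\begin{pmatrix} g_n'(t) + 2a g_n(t) & \sqrt{\alpha_n} \, g_n(t) \\ -b \sqrt{\alpha_n} \, g_n(t) & g_n'(t) \end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
The operator $\mathcal A$ acts on $V_n$ by $\mathcal A_n = \left( \begin{smallmatrix} 0 & \sqrt{\alpha_n} \\ -b \sqrt{\alpha_n} & -2a \end{smallmatrix} \right)$, and by \eqref{ode} the matrix \eqref{semigroup} solves $S' = \mathcal A_n S$, $S(0) = I$. If $b \alpha_n \geq 2a^2$, then $g_n(t) = e^{-at} \sin(\nu_n t) / \nu_n$ with $\nu_n^2 = b \alpha_n - a^2 \geq b \alpha_n / 2 \geq a^2$. So the entries of \eqref{semigroup} are $O(e^{-at})$, uniformly in these $n$. For each of the finitely many other $n$ the entries also decay exponentially, because both roots of $s^2 + 2as + b \alpha_n$ have negative real parts.
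\end{proof}

The next integrals were evaluated in \cite[Section 3]{janak1} from explicit formulae for $g_n$ in the different damping regimes. Here they are read off from \eqref{ode}. Set
$$
D_{k,n} = b (\alpha_k - \alpha_n)^2 + 8a^2 (\alpha_k + \alpha_n).
$$

\begin{lemma} \label{integrals}
For all $k, n \in \mathbb N$,
$$
G_{k,n} := \int_0^\infty g_k g_n \, dt = \frac{4a}{b D_{k,n}}, \qquad
H_{k,n} := \int_0^\infty g_k' g_n' \, dt = \frac{2a (\alpha_k + \alpha_n)}{D_{k,n}}.
$$
Moreover, $Q_\infty$ acts on $V_n$ by the matrix $\mathrm{diag} \left( \frac{\lambda_n}{4ab}, \frac{\lambda_n}{4a} \right)$.
\end{lemma}
\begin{proof}
Omit the indices of $G$ and $H$, and put $M = \int_0^\infty g_k' g_n \, dt = - \int_0^\infty g_k g_n' \, dt$. Integrate the derivatives of $g_k' g_n$, $g_k g_n'$ and $g_k' g_n'$ over $(0, \infty)$. By \eqref{ode},
$$
H - 2aM = b \alpha_k G, \qquad H + 2aM = b \alpha_n G, \qquad 4aH + b (\alpha_n - \alpha_k) M = 1.
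$$
The first two equations give $2H = b (\alpha_k + \alpha_n) G$ and $4aM = b (\alpha_n - \alpha_k) G$. The third then reads $b D_{k,n} G = 4a$.

On $V_n$ we have $Q_\infty = \lambda_n \int_0^\infty v v^\top dt$, where $v = (\sqrt{\alpha_n} \, g_n, g_n')^\top$ is the second column of \eqref{semigroup}. It remains to take $k = n$, for which $M = 0$ and $D_{n,n} = 16 a^2 \alpha_n$.
\end{proof}

\section{Parameter estimation} \label{estimation}
All the estimators are functions of the averages
$$
J_T(z) = \frac1T \int_0^T \ip{X(t)}{z}^2 dt, \qquad z \in V.
$$
To study them, fix $w_1, w_2 \in V$ and $c_1, c_2 \in \mathbb R$, and define
\begin{gather*}
\varphi(x) = \sum_{i=1}^2 c_i \left( \ip{x}{w_i}^2 - \ip{Q_\infty w_i}{w_i} \right), \qquad W_L = \int_0^L \varphi(Y(t)) \, dt, \\
r_{ij}(t) = \ip{S(t) Q_\infty w_j}{w_i}, \qquad \sigma^2 = 4 \sum_{i,j=1}^2 c_i c_j \int_0^\infty r_{ij}(t)^2 \, dt.
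\end{gather*}
The last integrals are finite by (A2).

\begin{lemma} \label{moments}
We have $\E W_L = 0$ and $\E W_L^4 \leq 15 (\E W_L^2)^2$ for every $L > 0$. Moreover, $\E W_L^2 / L \to \sigma^2$ as $L \to \infty$.
\end{lemma}
\begin{proof}
Each $\varphi(Y(t))$ is centered. A centered Gaussian pair satisfies $\mathrm{Cov}(\xi^2, \zeta^2) = 2 (\E \xi \zeta)^2$, so \eqref{covariance} gives
$$
\E \, \varphi(Y(s+t)) \varphi(Y(s)) = 2 \sum_{i,j} c_i c_j r_{ij}(t)^2 =: R(t).
$$
Hence $\E W_L^2 / L = 2 \int_0^L (1 - t/L) R(t) \, dt \to \sigma^2$ by dominated convergence.

A Riemann sum $F$ for $W_L$ is a quadratic form in finitely many independent standard normal variables, minus its mean. After an orthogonal change of variables, $F = \sum_l \mu_l (\gamma_l^2 - 1)$ with $\mu_l \in \mathbb R$ and independent standard normal $\gamma_l$. Since $\E (\gamma_l^2 - 1)^2 = 2$ and $\E (\gamma_l^2 - 1)^4 = 60$,
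$$
\E F^4 = 60 \sum_l \mu_l^4 + 12 \sum_{k \neq l} \mu_k^2 \mu_l^2 \leq 60 \Big( \sum_l \mu_l^2 \Big)^2 = 15 (\E F^2)^2.
$$
The Riemann sums converge to $W_L$ almost surely, and also in $L^2(\Omega)$ because $R$ is continuous. Fatou's lemma completes the proof.
\end{proof}

The following lemma removes both the dependence and the initial condition.

\begin{lemma} \label{restart}
There is a constant $C$ with the following property. For all $T > 0$ and $N \in \mathbb N$ there are, on an extension of the probability space, independent copies $W^{(0)}, \ldots, W^{(N-1)}$ of $W_{T/N}$ such that
$$
\E \bigg| \int_0^T \varphi(X(t)) \, dt - \sum_{j=0}^{N-1} W^{(j)} \bigg| \leq CN.
$$
\end{lemma}
\begin{proof}
Let $L = T/N$. Take independent $\xi_0, \xi_1, \ldots$ with the law $N(0, Q_\infty)$, independent of $(x_0, B)$. For $jL \leq t \leq (j+1)L$ set
$$
Y_j(t) = S(t - jL) \xi_j + \int_{jL}^t S(t-u) \Phi \, dB(u), \qquad W^{(j)} = \int_{jL}^{(j+1)L} \varphi(Y_j(t)) \, dt.
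$$
The process $Y_j(jL + \cdot)$ has the law of $Y$ on $[0,L]$. It depends only on $\xi_j$ and on the increments of $B$ in the $j$th block. Thus the $W^{(j)}$ are independent copies of $W_L$.

When $Y_j$ is subtracted from \eqref{flow}, the noise cancels:
$$
X(t) - Y_j(t) = S(t - jL) \left( X(jL) - \xi_j \right).
$$
Also $|\varphi(x) - \varphi(y)| \leq c \|x - y\| \|x + y\|$ with $c = \sum_i |c_i| \|w_i\|^2$. By (A2), \eqref{bound} and the Cauchy--Schwarz inequality,
$$
\E |\varphi(X(t)) - \varphi(Y_j(t))| \leq 4cmK e^{-\rho (t - jL)}.
$$
Integrating over each block and summing, we obtain the claim with $C = 4cmK/\rho$.
\end{proof}

\begin{proposition} \label{lln}
For every $z \in V$, $J_T(z) \to \ip{Q_\infty z}{z}$ almost surely as $T \to \infty$.
\end{proposition}
\begin{proof}
Take $w_1 = z$, $c_1 = 1$, $c_2 = 0$ and $N = 1$. The two lemmas give $\E |J_T(z) - \ip{Q_\infty z}{z}| = O(T^{-1/2})$. This is summable along $T_n = n^4$, so the convergence holds almost surely along $(T_n)$. It extends to all $T$, because $T J_T(z)$ is nondecreasing in $T$ and $T_{n+1} / T_n \to 1$.
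\end{proof}

For $z = (z_1, z_2) \in V$ write $z_1 = \sum_n z_{1,n} f_n$, $z_2 = \sum_n z_{2,n} e_n$ and
$$
Q_1 = \ip{Q z_1}{z_1}_{\Dom((-A)^{1/2})} = \sum_n \lambda_n z_{1,n}^2, \qquad Q_2 = \ip{Q z_2}{z_2}_{L^2(D)} = \sum_n \lambda_n z_{2,n}^2.
$$
By (A4), $Q_i > 0$ whenever $z_i \neq 0$. The three main estimators of \cite{janak2} are
\begin{equation} \label{estimators}
\bar a_{T,z_2} = \frac{Q_2}{4 J_T(0, z_2)}, \quad
\bar b_{T,z_1,z_2} = \frac{Q_1 J_T(0, z_2)}{Q_2 J_T(z_1, 0)}, \quad
\bar b_{T,z_1,a} = \frac{Q_1}{4a J_T(z_1, 0)}.
\end{equation}
The windows $z_i$ occurring in each of them are assumed to be nonzero.

\begin{theorem}[{\cite[Theorem 3.2 and Corollary 3.3]{janak2}}] \label{consistency}
The estimators \eqref{estimators} are strongly consistent. So are
$$
\bar a_T = \frac{Q_1 / b + Q_2}{4 J_T(z)} \quad (z \neq 0), \qquad \bar b_T = \frac{Q_1}{4a J_T(z) - Q_2} \quad (z_1 \neq 0).
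$$
\end{theorem}
\begin{proof}
By Proposition \ref{lln} and Lemma \ref{integrals}, $J_T(z) \to \frac{Q_1}{4ab} + \frac{Q_2}{4a}$ almost surely. Apply this to $z$, $(z_1, 0)$ and $(0, z_2)$. All denominators have positive limits, and substitution gives the limits $a$ and $b$.
\end{proof}

\section{Asymptotic normality of the estimators} \label{normality}
\subsection{Asymptotic normality of the averages $J_T$}
We use Lyapunov's theorem in the following form \cite[Theorem 27.3]{billingsley}. Consider a triangular array of centered random variables, independent within each row. If the row sums of the variances tend to $\sigma^2$ and the row sums of the fourth moments tend to zero, then the row sums converge in law to $N(0, \sigma^2)$. (For $\sigma = 0$ this is Chebyshev's inequality.)

\begin{proposition} \label{clt}
As $T \to \infty$, the random variable
$$
\frac{1}{\sqrt T} \int_0^T \varphi(X(t)) \, dt = \sqrt T \sum_{i=1}^2 c_i \left( J_T(w_i) - \ip{Q_\infty w_i}{w_i} \right)
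$$
converges in law to $N(0, \sigma^2)$.
\end{proposition}
\begin{proof}
Take $N = \lceil T^{1/4} \rceil$ and $L = T/N$; both tend to infinity. Since $N / \sqrt T \to 0$, Lemma \ref{restart} allows us to consider $\sum_j W^{(j)} / \sqrt T$ instead. The summands are independent and centered. By Lemma \ref{moments}, the sums of their variances and of their fourth moments satisfy
$$
\frac{N \, \E W_L^2}{T} = \frac{\E W_L^2}{L} \to \sigma^2, \qquad
\frac{N \, \E W_L^4}{T^2} \leq \frac{15}{N} \left( \frac{\E W_L^2}{L} \right)^2 \to 0.
$$
Hence Lyapunov's theorem applies.
\end{proof}

\subsection{Asymptotic normality of the estimators $\bar a_{T,z_2}$, $\bar b_{T,z_1,z_2}$ and $\bar b_{T,z_1,a}$}
We can now prove the main result. Double sums run over all $k, n \in \mathbb N$.

\begin{theorem}[{\cite[Theorems 4.6, 4.10 and 4.11]{janak2}}] \label{main}
Assume (A3) and (A4), and let $0 \neq z_1 \in \Dom((-A)^{1/2})$ and $0 \neq z_2 \in L^2(D)$. As $T \to \infty$, the random variables
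$$
\sqrt T (\bar a_{T,z_2} - a), \qquad \sqrt T (\bar b_{T,z_1,z_2} - b), \qquad \sqrt T (\bar b_{T,z_1,a} - b)
$$
converge in law to $N(0, v_1)$, $N(0, v_2)$ and $N(0, v_3)$, respectively, where
\begin{align*}
v_1 &= \frac{8a^3}{Q_2^2} \sum_{k,n} \frac{\lambda_k \lambda_n (\alpha_k + \alpha_n) z_{2,k}^2 z_{2,n}^2}{D_{k,n}}, \\
v_2 &= \frac{64 a^3 b}{Q_1^2} \sum_{k,n} \frac{\lambda_k \lambda_n z_{1,k}^2 z_{1,n}^2}{D_{k,n}} \\
&\quad + \frac{8ab^2}{Q_1^2 Q_2^2} \sum_{k,n} \frac{\lambda_k \lambda_n}{D_{k,n}} \Big[ \left( Q_1 z_{2,k} z_{2,n} \sqrt{\alpha_k} - Q_2 z_{1,k} z_{1,n} \sqrt{\alpha_n} \right)^2 \\
&\hspace{10em} + \left( Q_1 z_{2,k} z_{2,n} \sqrt{\alpha_n} - Q_2 z_{1,k} z_{1,n} \sqrt{\alpha_k} \right)^2 \Big], \\
v_3 &= \frac{64 a^3 b}{Q_1^2} \sum_{k,n} \frac{\lambda_k \lambda_n z_{1,k}^2 z_{1,n}^2}{D_{k,n}} + \frac{8ab^2}{Q_1^2} \sum_{k,n} \frac{\lambda_k \lambda_n (\alpha_k + \alpha_n) z_{1,k}^2 z_{1,n}^2}{D_{k,n}}.
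\end{align*}
\end{theorem}
\begin{proof}
Choose $w_1 = \sqrt{4ab / Q_1} \, (z_1, 0)$ and $w_2 = \sqrt{4a / Q_2} \, (0, z_2)$. Then $\ip{Q_\infty w_i}{w_i} = 1$ by Lemma \ref{integrals}, so $I_i := J_T(w_i) \to 1$ almost surely. The estimators \eqref{estimators} equal $a / I_2$, $b I_2 / I_1$ and $b / I_1$, and their errors are
\begin{equation} \label{errors}
\frac{-a (I_2 - 1)}{I_2}, \qquad \frac{-b (I_1 - 1) + b (I_2 - 1)}{I_1}, \qquad \frac{-b (I_1 - 1)}{I_1}.
\end{equation}
Proposition \ref{clt} and Slutsky's lemma give asymptotic normality. The variances are the values of $\sigma^2$ at
\begin{equation} \label{choices}
(c_1, c_2) = (0, -a), \qquad (-b, b), \qquad (-b, 0).
\end{equation}

To compute $\sigma^2$, put $p_n = z_{1,n} \sqrt{\lambda_n / Q_1}$ and $q_n = z_{2,n} \sqrt{\lambda_n / Q_2}$. The matrices of $S(t)$ and $Q_\infty$ in Lemmas \ref{semigroup lemma} and \ref{integrals} give
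$$
r_{11} = \sum_n p_n^2 (g_n' + 2a g_n), \quad r_{22} = \sum_n q_n^2 g_n', \quad r_{12} = -r_{21} = \sum_n p_n q_n \sqrt{b \alpha_n} \, g_n.
$$
We may square these series and integrate term by term, because $\sum_n p_n^2 = \sum_n q_n^2 = 1$ and the entries of \eqref{semigroup} are bounded by $K e^{-\rho t}$. The mixed terms in $r_{11}^2$ are multiples of $(g_k g_n)'$ and integrate to zero. Therefore
\begin{align*}
\sigma^2 = 4 \sum_{k,n} \Big[ & c_1^2 p_k^2 p_n^2 (H_{k,n} + 4a^2 G_{k,n}) + c_2^2 q_k^2 q_n^2 H_{k,n} \\
&+ 2 c_1 c_2 \, p_k p_n q_k q_n \, b \sqrt{\alpha_k \alpha_n} \, G_{k,n} \Big].
\end{align*}
Inserting the values from Lemma \ref{integrals} and collecting squares, we find
\begin{equation} \label{variance}
\begin{split}
\sigma^2 = \sum_{k,n} \frac{8a}{D_{k,n}} \Big[ \frac{8a^2}{b} c_1^2 p_k^2 p_n^2 &+ \left( c_2 q_k q_n \sqrt{\alpha_k} + c_1 p_k p_n \sqrt{\alpha_n} \right)^2 \\
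&+ \left( c_2 q_k q_n \sqrt{\alpha_n} + c_1 p_k p_n \sqrt{\alpha_k} \right)^2 \Big].
\end{split}
\end{equation}
At the three points \eqref{choices} this equals $v_1$, $v_2$ and $v_3$.
\end{proof}

\begin{remark} \label{joint}
Since $c_1$ and $c_2$ are arbitrary, \eqref{errors} and the Cram\'er--Wold device show that the convergence in Theorem \ref{main} is joint. For instance, for $s, t \in \mathbb R$ the limiting variance of $\sqrt T \left( s (\bar a_{T,z_2} - a) + t (\bar b_{T,z_1,z_2} - b) \right)$ is \eqref{variance} with $(c_1, c_2) = (-tb, \, tb - sa)$.
\end{remark}

\section{Example} \label{example}
\begin{example}
Equation \eqref{wave} corresponds to the Dirichlet Laplacian $A = \Delta$, which satisfies (A3). Let the spatial covariance of the noise satisfy (A4), and take the windows $z_1 = f_j$ and $z_2 = e_k$. Formula \eqref{variance} reduces to
$$
\sigma^2 = \frac{4a c_1^2}{b \alpha_j} + \frac{c_1^2 + c_2^2 + 2 c_1 c_2 \delta_{j,k}}{a}.
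$$
This recovers the values found in \cite[Remark 4.12]{janak2}:
$$
v_1 = a, \qquad v_2 = \frac{4ab}{\alpha_j} + \frac{2b^2}{a} (1 - \delta_{j,k}), \qquad v_3 = \frac{4ab}{\alpha_j} + \frac{b^2}{a}.
$$
For $j = k$, the variance in Remark \ref{joint} is $a s^2 + 4ab t^2 / \alpha_j$. Thus the estimators $\bar a_{T,e_j}$ and $\bar b_{T,f_j,e_j}$, which use the same mode, are asymptotically independent.
\end{example}

\begin{thebibliography}{99}

\bibitem{berbee} H. C. P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam, 1979.

\bibitem{bernstein} S. Bernstein, \emph{Sur l'extension du th\'eor\`eme limite du calcul des probabilit\'es aux sommes de quantit\'es d\'ependantes}, Math. Ann. \textbf{97} (1927), 1--59.

\bibitem{billingsley} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley, New York, 1995.

\bibitem{dapratozabczyk} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, Cambridge, 1992.

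\bibitem{ginovyantaqqu} M. S. Ginovyan and M. S. Taqqu, \emph{A survey on limit theorems for Toeplitz type quadratic functionals of stationary processes and applications}, arXiv:2102.00343 (2021).

\bibitem{janak1} J. Jan\'ak, \emph{Parameter estimation for stochastic partial differential equations of second order}, arXiv:1806.04045 (2018).

\bibitem{janak2} J. Jan\'ak, \emph{Parameter estimation for stochastic wave equation based on observation window}, arXiv:1806.07743 (2018).

\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, Cambridge, 1997.

\bibitem{komorowskiwalczuk} T. Komorowski and A. Walczuk, \emph{Central limit theorem for Markov processes with spectral gap in the Wasserstein metric}, arXiv:1102.1842 (2011).

\bibitem{koskiloges} T. Koski and W. Loges, \emph{On minimum--contrast estimation for Hilbert space--valued stochastic differential equations}, Stochastics \textbf{16} (1986), 217--225.

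\bibitem{krizmaslowski} P. K\v r\'\i\v z and B. Maslowski, \emph{Central limit theorems and minimum--contrast estimators for linear stochastic evolution equations}, Stochastics \textbf{91} (2019), 1109--1140; arXiv:1805.10964.

\bibitem{maslowskipospisil} B. Maslowski and J. Posp\'\i\v sil, \emph{Ergodicity and parameter estimates for infinite--dimensional fractional Ornstein--Uhlenbeck process}, Appl. Math. Optim. \textbf{57} (2008), 401--429.

\end{thebibliography}

\end{document}
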